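# Trading Security for Equilibrium under Proportional Reward Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional Reward Splitting (PRS) divides a fixed reward at each block height among the workshares that reference that height. A workshare may reference any recent block, so miners can choose which reward they compete for. We ask where miners must work for PRS to be in equilibrium, and how much security is left when they do.

We answer this in a model with zero network delay, fixed difficulty, exact measurement of work, and known honest but unknown adversarial power. Mining on the tip is not a coalition-safe $\epsilon$-Nash equilibrium for any $\epsilon$: a miner with 10% of the power earns 18.4% of the rewards by staying one block behind. We then consider all rules for choosing a block of the adopted chain to work on, with fork choice and workshare recording unchanged. For large eligibility windows, the threshold of adversarial power up to which such a rule can be both secure and an $\epsilon$-Nash equilibrium is exactly
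$$\frac{1}{1+(1+\epsilon)\,W(1/\epsilon)}\;\sim\;\frac1{\ln(1/\epsilon)}\qquad(\epsilon\to0),$$
where $W$ is the Lambert function. A simple quota rule approaches this threshold against all attacks, including forking, withholding and censorship. No window of at least two blocks improves it by more than a factor $2+o(1)$. We also find the exact large-window threshold when $n$ heights share one reward.

## 1 Introduction

A proof-of-work reward rule should make it rational to do the work that secures the chain. Selfish mining [2] showed that Bitcoin's rule does not always do so. FruitChains [3] obtained an approximate equilibrium by paying for frequent, low-difficulty samples of work, at the cost of slow settlement.

Aumayr, Avarikioti, Karakostas, Kreder and Shastry [1] proposed Proportional Reward Splitting to combine such a guarantee with good practical performance. Every height carries a fixed reward, divided in proportion to the work of the samples, called *workshares*, at that height. They argue that the resulting protocol keeps the security of its host chain and is a $\rho$-coalition-safe $\epsilon$-Nash equilibrium for large parameters.

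Two of their rules interact in a way that has apparently not been studied. A workshare is valid if it references any of the last $R$ heights, and it is paid from the reward of the height that it references. Block intervals are random, so some heights collect very little work. Anyone can see which ones, and can still add work to them. Such work is well paid, but it does not extend the chain. *Where must miners work for PRS to be in equilibrium, and how secure is the chain they produce?*

Always mining on the tip is not the answer. A coalition with a small fraction $\alpha$ of the power multiplies its income by about $\ln(1/\alpha)$ if it always references the tip's parent. The equilibrium claim of [1] therefore fails in the zero-delay limit. The fairness theorem of [1] bounds a coalition's fraction of the *work objects*, and we do not contradict it. The step from objects to money is what fails, because PRS pays different amounts per object at different heights.

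One may hope to restore equilibrium by prescribing a better choice of heights. The honest miners could fill in neglected heights, coordinate at random, or respond to a deviation by diluting it. We allow all such rules, which we call *schedules*, and determine what the best one achieves.

The trade-off has a simple cause. To make all work pay nearly equally, typical heights must receive as much work as unusually slow ones. This extra work is spent off the tip, which slows the chain and lets a smaller attacker outrun it. With large windows, a gain of at most 1% is compatible with security up to 22.6% of the power, and no further.

**Summary of Contributions and Roadmap.** The following results hold in the model of Section 2.

- We show that tip mining is not an approximate equilibrium for any window $R\ge2$, and introduce the *quota schedule* (Section 3).
- We determine the exact large-window trade-off between security and equilibrium error. The quota schedule is analyzed against all adversaries, and the matching impossibility covers all schedules (Sections 4.1–4.4).
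- We show that for every $R\ge2$, security against power $\rho$ forces $\epsilon>\rho^5e^{-2/\rho}/150$ under PRS. No choice of window gives negligible error against a constant adversary (Section 4.5).
- We determine how many heights must share a reward to reach a given security level and error, for large windows (Section 5).

## 2 Model and Notation

### 2.1 Execution Model

**Parties.** Time is continuous, difficulty is fixed, and messages arrive instantly. One unit of work is the expected work per block. The honest miners together perform one unit of work per unit of time. An adversary with a fraction $\alpha$ of the total power works at rate $a=\alpha/(1-\alpha)$. We write $\rho$ for a bound on $\alpha$, and $r=\rho/(1-\rho)$.

**Work.** All work references an existing block, and its *height* is the height of that block. Genesis has height $0$. Work referencing a block produces children of that block as a Poisson process of rate one per unit of work. As in the Markov decision process evaluation of [1], we take workshares to measure work exactly.

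**Chains.** The *adopted chain* is a longest published chain, and its last block is the *tip*. The adversary breaks ties, although our attacks always keep the current chain. Let $T_h$ be the time at which the adopted chain reaches height $h$, with $T_h=\infty$ if it never does.

**Recording.** A block of height $j$ may record earlier work, or an uncle, that references a block $B$ of height $h$, provided that:

- $j-R\le h<j$; and
- $B$ is an ancestor of the recording block, or a recorded uncle at most $R$ blocks into a fork.

Nothing is recorded twice on a chain. These are the two eligibility windows of [1], both set to $R$. Our reward attacks reference only canonical blocks, so they work with any fork window.

**Rewards.** Heights are grouped into *periods* of length $n$, with period $i$ consisting of heights $in,\dots,in+n-1$. Every period has the same reward. If a chain records honest work $u_i$ and adversarial work $w_i$ with heights in period $i$, the adversary receives the fraction
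$$s_i=\frac{w_i}{u_i+w_i}$$
of that reward, with $0/0=0$. **PRS is the case $n=1$.**

### 2.2 Game Theoretic Model

**Schedules.** Honest miners publish everything immediately, and their blocks record all eligible published work and uncles. A *schedule* tells them how to divide their power among the blocks that are, or have been, on the adopted chain. It may depend on a common clock, shared randomness and the whole published history. It changes the allocation finitely often in bounded time.

A schedule may depend on $\rho$, but it is not told $\alpha$ and cannot observe unpublished work. The protocol of [1] uses the *tip schedule*, which always selects the tip.

**Adversary.** The adversary may reference any block, withhold anything, and omit anything from its blocks. It is rushing, in that it sees the current honest allocation before choosing its own. It cannot predict mining outcomes.

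**Utility.** If the adopted chain converges to an infinite chain, we evaluate the $s_i$ on that chain and set
$$S=\liminf_{N\to\infty}\frac1N\sum_{i<N}s_i .$$
Otherwise $S=0$. The adversary's utility is $\mathbb E S$. A coalition that follows the schedule gets $s_i=\alpha$ in every period.

### 2.3 Property Definitions

**Definition 1 (Equilibrium).** A schedule is a *$\rho$-coalition-safe $\epsilon$-Nash equilibrium* if every adversary with $\alpha\le\rho$ has utility at most $(1+\epsilon)\alpha$.

**Definition 2 (Security).** A schedule is *$\rho$-secure* if for every height $g\ge1$ and every $\eta>0$ there is a time $t$ with the following property. Against every adversary with $\alpha\le\rho$, with probability at least $1-\eta$, the adopted chain at time $t$ has a block of height $g$ that is never replaced.

A schedule that satisfies both definitions is *$(\rho,\epsilon)$-robust*.

## 3 The Quota Schedule

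### 3.1 Why Tip Mining Fails

**Proposition 1.** Let $n=1$, $R\ge2$ and $0<\alpha<1/2$. Against the tip schedule, an adversary that always references the tip's parent has utility
$$F(a)=\frac{a\,\bigl(\ln(1/a)-1+a\bigr)}{(1-a)^2}>\alpha .$$
Moreover, $F(a)/\alpha\sim\ln(1/\alpha)$ as $\alpha\to0$. Hence the tip schedule is not a $\rho$-coalition-safe $\epsilon$-Nash equilibrium for any $\rho,\epsilon>0$.

*Proof.* Only honest blocks extend the chain. The times $X_h$ for which the heights $h$ are at the tip are independent $\mathrm{Exp}(1)$ variables. Height $h$ receives honest work $X_h$ and adversarial work $aX_{h+1}$, and block $h+2$ records the latter.

The $s_h$ form a stationary 1-dependent sequence, and $X_{h+1}/(X_h+X_{h+1})$ is uniform on $[0,1]$. So almost surely
$$S=\int_0^1\frac{av}{1-(1-a)v}\,dv=F(a).$$
The integrand is strictly convex and equals $\alpha$ at $v=1/2$, which gives $F(a)>\alpha$. The asymptotic statement follows from the formula. ∎

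**Finite sampling.** This attack does not need exact measurement. Suppose that workshares arrive at rate $q$ per unit of work and are weighted by intrinsic work, as in [1]. Those below the block threshold have i.i.d. weights with mean $\bar\omega\ge1$ and bounded variance. Those above it contribute expected weight $O(\bar\omega+\log q)$ per height. The two credited totals at height $h$, divided by $q\bar\omega$, therefore converge in probability to $X_h$ and $aX_{h+1}$. By bounded convergence, the utility tends to $F(a)$ as $q\to\infty$.

**Discounts.** If work recorded one block late is weighted by a fixed factor $\omega\in(0,1]$, the same proof gives utility $F(\omega a)$. Its ratio to $\alpha$ is still unbounded.

### 3.2 Main Protocol

The quota schedule spends at least $\ell$ units of time on every period, even if the chain has already moved on.

> **Schedule $Q_\ell$.** Run phases $h=0,1,2,\dots$ in order.
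>
> 1. At the start of phase $h$, let the *anchor* $B_h$ be the block of height $h$ on the adopted chain.
> 2. Reference $B_h$ with all honest power throughout the phase.
> 3. End the phase as soon as both of the following hold:
>    - the adopted chain has height at least $h+1$;
>    - if $h$ is the last height of its period, at least $\ell$ time has passed since the period's first phase began.

A phase may have length zero. The anchor stays fixed even if the adopted chain changes during the phase. Consequently, **every honest block of height $h+1$ is a child of $B_h$ and is mined in phase $h$.**

## 4 Theoretical Analysis

### 4.1 Main Theorem

Let $X$ be a sum of $n$ independent $\mathrm{Exp}(1)$ variables, and put
$$m(\ell)=\mathbb E\max(X,\ell).$$
The ratio $m(\ell)/\ell=\mathbb E\max(X/\ell,1)$ decreases continuously and strictly from $\infty$ to $1$. So for each $\epsilon>0$ there is a unique $\ell_\epsilon$ with $m(\ell_\epsilon)=(1+\epsilon)\ell_\epsilon$. Define
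$$\rho_n(\epsilon)=\frac{n}{n+m(\ell_\epsilon)}<\frac12 .$$

**Theorem 1 (Exact threshold).** In the model of Section 2, fix $n\ge1$, $\epsilon>0$ and $\rho\in(0,1)$.

1. If $\rho<\rho_n(\epsilon)$, some quota schedule is $(\rho,\epsilon)$-robust for all sufficiently large $R$.
2. If $\rho>\rho_n(\epsilon)$, then for all sufficiently large $R$, no schedule is $(\rho,\epsilon)$-robust.

For PRS we have $m(\ell)=\ell+e^{-\ell}$, so $\ell_\epsilon e^{\ell_\epsilon}=1/\epsilon$ and
$$\rho_1(\epsilon)=\frac1{1+(1+\epsilon)W(1/\epsilon)}.$$

Shortening the window does not remove the trade-off.

**Theorem 2 (Every window).** In the model of Section 2, let $n=1$, $R\ge2$ and $0<\rho\le1/2$. Every $(\rho,\epsilon)$-robust schedule has
$$\epsilon>\frac{\rho^5e^{-2/\rho}}{150}.$$
In particular, $\rho\le(2+o(1))/\ln(1/\epsilon)$ as $\epsilon\to0$, uniformly in $R$.

### 4.2 Consistency and Freshness of the Quota Schedule

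Assume $\rho<\rho_n(\epsilon)$, which means $r\,m(\ell_\epsilon)<n$. Fix $\ell$ slightly larger than $\ell_\epsilon$, so that $m=m(\ell)$ satisfies
$$rm<n,\qquad m/\ell<1+\epsilon. \tag{1}$$
Consider $Q_\ell$ against any adversary of rate $a\le r$.

By memorylessness, we may generate the execution with fresh Poisson clocks: one for the honest miners in each phase, and one for the adversary in each period of phases. Let $E_h$ be the first arrival time of the honest clock of phase $h$, whether or not the phase lasts that long. Put
$$U_i=\max\Bigl(\ell,\ \sum_{h\text{ in period }i}E_h\Bigr).$$
The phases of period $i$ together last at least $\ell$ and at most $U_i$.

Let $Z_i$ count the arrivals in $[0,U_i]$ of the adversary's clock for period $i$. The adversary mines at most $Z_i$ blocks during that period's phases. The pairs $(U_i,Z_i)$ are i.i.d., $\mathbb EU_i=m$, and $Z_i$ is Poisson with mean $aU_i$ given $U_i$. Extend this i.i.d. sequence to negative $i$.

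Call an integer interval $I$ *dense* if the sum of the $Z_i$ over the periods meeting $I$ is at least $|I|-3$. Call a height *$d$-good* if it lies in no dense interval with more than $d$ elements, and *$d$-bad* otherwise.

**Lemma 1.** There are constants $C$ and $\gamma<1$, depending only on $n,\ell,\rho$, such that for $d\ge3$ each height is $d$-bad with probability at most $Ca\gamma^d$. Almost surely the $d$-bad heights have a density, and it is at most $Ca\gamma^d$.

The factor $a$ is needed because the equilibrium guarantee is multiplicative and covers arbitrarily small coalitions.

*Proof.* The variable $U_0$ has a finite exponential moment, and $rm<n$. Comparing derivatives at $\lambda=1$ gives a $\lambda>1$ with
$$\varphi:=\mathbb E e^{r(\lambda-1)U_0}<\lambda^n .$$
An interval with $t\ge4$ elements meets at most $t/n+2$ periods. Let $U$ and $Z$ be the sums of $U_i$ and $Z_i$ over these periods. By convexity in $a$,
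$$\mathbb E\lambda^Z-1=\mathbb Ee^{a(\lambda-1)U}-1\le\frac ar\,\varphi^{t/n+2}.$$
By Markov's inequality for $\lambda^Z-1$, the interval is dense with probability at most
$$\frac ar\cdot\frac{\varphi^{t/n+2}}{\lambda^{t-3}-1}.$$
A height lies in $t$ intervals of size $t$. Summing over $t>d$ proves the first claim for any $\gamma\in(\varphi^{1/n}/\lambda,1)$. The second follows from the ergodic theorem for the i.i.d. sequence $(Z_i)$. ∎

**Lemma 2 (Common prefix and chain quality).** Let $h\ge0$ be $d$-good, and let $\mathcal C$ be the adopted chain at some moment of a phase $t\ge h+d$. Then:

1. $\mathcal C$ shares a block of height greater than $h-d$ with the chain ending at $B_h$;
2. $\mathcal C$ contains an honest block with height in $(h,h+d)$.

*Proof.* The chain $\mathcal C$ has height at least $t$. Let $x\le h$ be the greatest height at which the two chains share an honest block, counting genesis as honest. Let $y$ be the least height in $(h,t]$ at which $\mathcal C$ has an honest block, or $y=t+1$ if there is none. We count adversarial blocks at heights in $(x,y)$.

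- At each height in $(h,y)$, the block of $\mathcal C$ is adversarial.
- If the chains agree at a height in $(x,h]$, their common block is adversarial, by the choice of $x$.
- If they have distinct honest blocks at a height $j\in(x,h]$, both are children of $B_{j-1}$. Then $j$ is the first height at which the chains differ, so this happens at most once.

The two chains thus contain at least $y-x-2$ adversarial blocks with heights in $(x,y)$.

These blocks descend from the shared honest block of height $x$, so none was mined before phase $x-1$. None was mined after phase $y-1$ either. Those on the chain of $B_h$ exist when phase $h\le y-1$ starts. Those on $\mathcal C$ precede an honest block mined in phase $y-1$ or, if $y=t+1$, exist in phase $t$.

Hence $I=[x-1,y-1]$ is dense. It contains $h$, so $|I|=y-x+1\le d$. This gives $x>h-d$ and $y<h+d\le t$. In particular, $y$ is the height of an honest block. ∎

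**Security.** Fix a height $g$. If $g+d$ is $d$-good, Lemma 2 shows that all adopted chains from phase $g+2d$ onward have the same block at height $g$. This fails with probability at most $Cr\gamma^d$. Phase $g+2d$ starts by time $\sum_{0\le i\le(g+2d)/n}U_i$, whose law does not depend on the adversary. Taking $d$ large, and then the time large, proves that $Q_\ell$ is $\rho$-secure.

It also follows that the adopted chain converges almost surely to an infinite chain $\mathcal C_\infty$. Both conclusions of Lemma 2 hold for $\mathcal C_\infty$.

From now on let $d=\lfloor R/2\rfloor$, with $R$ large enough that $d\ge3$ and $Cr\gamma^d<1$.

**Lemma 3 (Freshness).** If $h$ and $h+1$ are $d$-good, then $\mathcal C_\infty$ records all honest work of phase $h$.

*Proof.* By Lemma 2 for $h$, the chain of $B_h$ meets $\mathcal C_\infty$ at a height $x>h-d$. By Lemma 2 for $h+1$, the chain $\mathcal C_\infty$ has an honest block at a height $y$ with $h+2\le y\le h+d$. This block is mined after phase $h$ has ended.

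Since $y-x<2d\le R$, the work of phase $h$ and all noncanonical blocks on the chain of $B_h$ lie within both eligibility windows. They have all been published, so the block at height $y$ records any that its ancestors have not. ∎

### 4.3 Incentive Compatibility

*Proof of Theorem 1(1).* Security was shown above. We first bound the adversary's total recorded work.

Work of periods $i<N$ can be recorded only at heights below $Nn+R$. Let $h_N$ be the first $d$-good height that is at least $Nn+R$. Good heights have a positive density, so $h_N/(Nn)\to1$ almost surely.

By Lemma 2, $\mathcal C_\infty$ has an honest block above height $h_N$ that is mined before phase $h_N+d$ starts. All recorded work of periods $i<N$ precedes that block. By the strong law for the $U_i$, this phase starts by time $(m+o(1))N$. Therefore
$$\limsup_N\frac1N\sum_{i<N}w_i\le am. \tag{2}$$

Call a period *clean* if all its heights, and the next height, are $d$-good. A bad height affects at most two periods, so the other periods have upper density at most $2nCa\gamma^d$. In a clean period, Lemma 3 gives $u_i\ge\ell$ and hence $s_i\le w_i/(\ell+w_i)$.

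The function $w\mapsto w/(\ell+w)$ is concave and increasing. Jensen's inequality and (2) give, almost surely,
$$\limsup_N\frac1N\sum_{i<N}s_i\le\frac{am}{\ell+am}+2nCa\gamma^d\le\alpha\Bigl(\frac m\ell+4nC\gamma^d\Bigr).$$
The last step uses $m\ge\ell$ and $a\le2\alpha$. By (1), the factor in parentheses is at most $1+\epsilon$ for all large $R$, uniformly over $\alpha\le\rho$. ∎

### 4.4 Optimality

We construct a small coalition that forces any schedule either to overpay it or to slow the chain. A slow chain then falls to Nakamoto's private attack [14].

**Lemma 4.** Suppose that, against some adversary of rate $a$, the event $\limsup_h T_h/h\ge\tau$ has positive probability, where $\tau>0$. If $r>a+1/\tau$, the schedule is not $\rho$-secure.

*Proof.* An adversary of rate $r$ runs the given adversary and uses its remaining rate $r-a$ to mine a private chain from genesis. Until it publishes that chain, the public history has the same law as before. The private chain has height $(r-a+o(1))t$ at time $t$.

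On the stated event, there are arbitrarily large times $t$ at which the adopted chain has height at most $(1/\tau+o(1))t$. So after any given time, the adversary can publish a longer chain that shares only genesis. Its success probability is bounded below independently of the given time. This contradicts Definition 2 for $g=1$. ∎

**Lemma 5.** Fix $\ell>0$ and put
$$m=m(\ell),\qquad \pi=\Pr[X\le\ell],\qquad b=\mathbb E[X\mathbf 1_{X>\ell}]/\pi .$$
Let $\alpha\in(0,1)$ satisfy $m/(\ell+\alpha b)>1+\epsilon$. For all sufficiently large $R$, there is an adversary of power $\alpha$ such that, against every schedule, almost surely
$$S>(1+\epsilon)\alpha\qquad\text{or}\qquad\limsup_h T_h/h\ge m/n .$$

*Proof.* The adversary publishes everything and never references the tip. Whenever the honest miners put some fraction of their power on a block other than the tip, it puts the same fraction of its own power there. Its remaining power is *free*.

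Nobody builds on a block outside the adopted chain. That chain therefore grows only by honest blocks, and these record all eligible work. If it stops growing, the second alternative holds, so assume that it does not.

Let $X_i$ be the honest work done on the tip while the tip's height lies in period $i$. Whatever the schedule, the $X_i$ are i.i.d. copies of $X$, which we may sample in advance. We have $u_i\ge X_i$, and the free work available during period $i$ is $aX_i$.

**Spending the free work.** Call period $i$ *short* if $X_i\le\ell$. Give it the target
$$c_i=a(X_i+b)\mathbf 1_{X_i\le\ell}.$$
By the choice of $b$, we have $\mathbb Ec_i=a\,\mathbb EX$.

Group the periods into batches of $M$, and let $R\ge2Mn$. During batch $j+1$, the adversary divides its free power among the first blocks of the periods of batch $j$, in proportion to their targets. It leaves this power idle if there are no positive targets. All this work is eligible for the next block.

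Each period of batch $j$ receives at least the fraction
$$\theta_j=\min\Bigl(1,\ \frac{a\sum_{i\in\text{batch }j+1}X_i}{\sum_{i\in\text{batch }j}c_i}\Bigr)$$
of its target, where $\theta_j=1$ if the denominator vanishes. The $\theta_j$ are stationary and 1-dependent. By the law of large numbers, $\eta_M:=\mathbb E(1-\theta_j)\to0$ as $M\to\infty$. Neither fact involves the schedule.

**The reward.** For a short period $i$ in batch $j$,
$$w_i\ge a(u_i-X_i)+\theta_jc_i\ge\theta_j\,a(u_i+b).$$
Define $f(u)=(u+b)/(u+\alpha b)$. Work $a(u+b)$ against honest work $u$ earns the fraction $\alpha f(u)\le1$. Since $w/(u+w)$ is increasing and concave in $w$,
$$s_i\ge\theta_j\,\alpha f(u_i)\ge\alpha f(u_i)-(1-\theta_j).$$

The function $f$ is convex and decreasing. With $\mu=-f'(\ell)>0$, we have $f(u)\ge f(\ell)-\mu(u-\ell)$. For a period that is not short, we use $s_i\ge0\ge-\alpha\mu(u_i-X_i)$. In both cases,
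$$s_i\ge\alpha f(\ell)\mathbf 1_{X_i\le\ell}-\alpha\mu\bigl(u_i-\max(X_i,\ell)\bigr)-(1-\theta_j).$$

Write $\bar u_N=\frac1N\sum_{i<N}u_i$, and note that $\pi(\ell+b)=m$. Averaging gives, almost surely,
$$\frac1N\sum_{i<N}s_i\ge\frac{\alpha m}{\ell+\alpha b}-\eta_M-\alpha\mu(\bar u_N-m)-o(1). \tag{3}$$

Choose $M$ so that $\alpha m/(\ell+\alpha b)-\eta_M>(1+\epsilon)\alpha$. If $S\le(1+\epsilon)\alpha$, then (3) forces $\bar u_N\ge m$ for infinitely many $N$. All work counted in $N\bar u_N$ is done by time $T_{Nn+R}$, at total rate at most one. So $T_{Nn+R}\ge Nm$ infinitely often. ∎

*Proof of Theorem 1(2).* The hypothesis says that $r>n/m(\ell_\epsilon)$. Choose $\ell$ slightly smaller than $\ell_\epsilon$, so that $r>n/m$ and $m/\ell>1+\epsilon$. Then choose $\alpha>0$ small enough that
$$r>a+n/m,\qquad m/(\ell+\alpha b)>1+\epsilon .$$
In particular $\alpha<\rho$. Take $R$ and the adversary from Lemma 5.

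If a schedule satisfies Definition 1, then $S\le(1+\epsilon)\alpha$ with positive probability. Lemma 5, followed by Lemma 4 with $\tau=m/n$, shows that it is not $\rho$-secure. ∎

### 4.5 Short Windows

With $R=2$, work can be moved back by only one height. The next attack chains many such moves, so that a rare slow height supplies a little work to each of the heights before it.

*Proof of Theorem 2.* Set
$$K=1/\rho\ge2,\qquad L=K-1=1/r\ge1,\qquad\delta=\frac{e^{-2K}}{100K^3}.$$
Let $X_h$ be the total work done on the tip while it has height $h$. Put $z_1=\delta$, and
$$z_{h+1}=\begin{cases}z_h+\delta&\text{if }X_h<K,\\ \delta&\text{if }X_h\ge K.\end{cases}$$

**The attack.** An adversary of small rate $a$ publishes and records honestly. It copies the honest allocation, with one exception. During the first $z_h$ units of honest tip work at height $h\ge1$, it sends the matching power to the tip's parent.

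The adopted chain is never reorganized, and the $X_h$ are i.i.d. $\mathrm{Exp}(1)$. Suppose that the chain grows forever. Write $y_h=\min(z_h,X_h)$ and $V_h=u_h+w_h\ge X_h$. For $h\ge1$ we have $w_h=a(u_h-y_h+y_{h+1})$, and hence
$$\frac{s_h}{\alpha}-1=\frac{y_{h+1}-y_h}{V_h}.$$

We claim that
$$\frac{y_{h+1}-y_h}{V_h}\ge\delta\Bigl(\frac2L-\frac{V_h}{L^2}\Bigr)-\frac{z_h}{K}\mathbf 1_{X_h\ge K}-D_h, \tag{4}$$
where
$$D_h=\mathbf 1_{X_{h+1}<z_{h+1}}\Bigl(\frac{2\delta}L+\min\Bigl(1,\frac{z_h}{X_h}\Bigr)\Bigr).$$

- If $X_{h+1}\ge z_{h+1}$, then $y_{h+1}-y_h\ge\delta-z_h\mathbf 1_{X_h\ge K}$. Now use $V_h\ge X_h$ and $1/V_h\ge2/L-V_h/L^2$.
- Otherwise, the left side of (4) is at least $-\min(1,z_h/X_h)$, and the right side is at most this value.

**Averaging.** The process $z_h$ regenerates whenever $X_h\ge K$, so long-run averages of the last two terms of (4) equal their stationary expectations. In stationarity, $z_h/\delta$ is geometric with mean $e^K$ and is independent of $X_h$ and $X_{h+1}$. Thus
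$$\mathbb Ez_h=\delta e^K,\qquad\mathbb Ez_h^2\le2\delta^2e^{2K},$$
and $(z_h/K)\mathbf 1_{X_h\ge K}$ averages to $\delta/K$.

Given $z_h$ and $X_h$, the indicator in $D_h$ has probability at most $z_{h+1}\le2z_h$. For any fixed $z\ge\delta$,
$$\mathbb E\min(1,z/X_h)\le\delta+z\int_\delta^\infty\frac{e^{-x}}x\,dx\le z\bigl(2+\ln(1/\delta)\bigr).$$
Since $4+\ln(1/\delta)\le8K$ for $K\ge2$, we obtain
$$\mathbb ED_h\le2\bigl(4+\ln(1/\delta)\bigr)\mathbb Ez_h^2\le32K\delta^2e^{2K}=\frac{0.32\,\delta}{K^2}.$$

Let $\bar V_N=\frac1N\sum_{h<N}V_h$. Using $1/L-1/K\ge1/K^2$, inequality (4) gives, almost surely,
$$\frac1N\sum_{h<N}\frac{s_h}\alpha-1\ge\frac{0.68\,\delta}{K^2}-\frac\delta{L^2}(\bar V_N-L)-o(1). \tag{5}$$

**Conclusion.** Suppose that Definition 1 holds with $\epsilon\le\rho^5e^{-2/\rho}/150$. Then $\epsilon<0.68\,\delta/K^2$, so
$$\sigma=\frac{L^2}{\delta}\Bigl(\frac{0.68\,\delta}{K^2}-\epsilon\Bigr)$$
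is positive, and it does not depend on $a$.

With positive probability $S\le(1+\epsilon)\alpha$. On that event, either the chain stops, or (5) gives $\limsup_N\bar V_N\ge L+\sigma$. Since $N\bar V_N\le(1+a)T_{N+R}$, both cases give
$$\limsup_hT_h/h\ge\tau:=\frac{L+\sigma}{1+a}.$$
For small $a$ we have $a+1/\tau<1/L=r$. By Lemma 4, the schedule is not $\rho$-secure. ∎

## 5 Evaluation

All numbers in this section are evaluations of the formulas above.

**Tip mining.** Proposition 1 gives the following rewards for mining one block behind.

| Share of power | 1% | 10% | 30% | 38% |
|---|---|---|---|---|
| Share of rewards | 3.7% | 18.4% | 36.2% | 41.9% |

The evaluation in [1] finds no profitable deviation up to 38%. Its action space, inherited from [4], does not include choosing the height of a workshare.

**The cost of equilibrium.** For PRS with large windows, Theorem 1 gives the following thresholds. The last row is the fraction $1/m(\ell_\epsilon)$ of work that $Q_{\ell_\epsilon}$ spends on the tip when there is no adversary.

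| Allowed gain $\epsilon$ | $1$ | $0.1$ | $0.01$ | $10^{-3}$ | $10^{-6}$ |
|---|---|---|---|---|---|
| Threshold $\rho_1(\epsilon)$ | 46.9% | 34.2% | 22.6% | 16.0% | 8.1% |
| Work on the tip | 88% | 52% | 29% | 19% | 9% |

**Pooling heights.** Longer periods make the work per reward more predictable. At $\rho=1/3$ and large windows, the best error is about 8.6% for $n=1$ and below 0.3% for $n=6$. In general, logarithmically many heights are necessary and sufficient in this regime.

**Corollary 1.** Fix $0<\rho<1/2$ and let $\xi=(1-\rho)/\rho$. As $\epsilon\to0$, the least $n$ with $\rho<\rho_n(\epsilon)$ is
$$(1+o(1))\,\frac{\ln(1/\epsilon)}{\xi-1-\ln\xi}.$$

*Proof.* Let $G_n(y)=\mathbb E(X-ny)_+/(ny)$, which is positive and strictly decreasing in $y$. The condition $\rho<\rho_n(\epsilon)$ says that $(1+\epsilon)\ell_\epsilon<n\xi$. This is equivalent to $G_n(\xi/(1+\epsilon))<\epsilon$, which forces $n\to\infty$ as $\epsilon\to0$.

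For fixed $y>1$, we have $G_n(y)=\exp(-n(y-1-\ln y)+o(n))$. The upper bound follows by integrating the Chernoff bound. The lower bound follows from $\mathbb E(X-ny)_+\ge\Pr[X\ge ny+1]$ and Cramér's theorem.

For any fixed $y\in(1,\xi)$ and small $\epsilon$, the value $G_n(\xi/(1+\epsilon))$ lies between $G_n(\xi)$ and $G_n(y)$. Letting $y\uparrow\xi$ proves the claim. ∎

## 6 Discussion

**Scope of the impossibility.** Theorems 1(2) and 2 keep the longest-chain rule and the duty to record every eligible workshare. They do not cover protocols that reject work according to when it was seen, or that pay work without regard to the height it references. Lemma 4 also uses the fact that honest miners cannot tell whether hidden power exists.

**Deployment.** The quota schedule assumes a common clock, known honest power and zero delay. Both theorems assume exact measurement of work. The deployment described in [1] has only a few workshares per block and discounts stale ones, and we make no numerical claim about it.

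**Short windows.** The exact threshold at a fixed window, such as $R=6$, remains open. Theorem 2 gives an upper bound on it, but our positive result needs a large window to control censorship.

## 7 Related Work

The reward rule and eligibility conditions studied here are those of Aumayr et al. [1], who refine the Reward Splitting rule evaluated by Zhang and Preneel [4]. The coalition-safe equilibrium notion comes from FruitChains [3]. FruitChains spreads rewards over a window of recorded objects, so an eligible object's pay does not depend on the block it references.

The closest earlier idea is *pool hopping*, analyzed by Rosenfeld [5]. Shares in a proportional pool are worth more in short rounds, so miners profit by leaving long ones. Rosenfeld also proves that a fixed reward divided within a round is hopping-proof only if it all goes to the winning share, and remarks that universal hopping would bring proportional pools to a standstill. Doger and Ulukus [6] extend the analysis to miners of any size, and recover the gain of about 28% for a small miner hopping from one pool. Schrijvers et al. [7] show that proportional pools also reward delayed reporting.

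Proposition 1 exploits the same variation in the value of a share. The difference is that PRS lets a miner join a round after its length is known, without leaving the system. To our knowledge, earlier work neither optimizes over the responses of the other miners nor determines the resulting loss of consensus security.

Deliberate mining of stale blocks was pointed out for Ethereum's uncle rewards by Lerner [8]. Carlsten et al. [15] observed that fee-driven pauses in mining can weaken security. The idea behind the quota, that an even allocation across proportional contests guarantees a proportional return, goes back to Friedman [9]. Lemma 2 adapts the common-prefix and chain-quality counting arguments of Garay, Kiayias and Leonardos [10].

Other designs obtain incentive guarantees through different rewards or fork choice. These include Colordag [11], MAD-DAG [12], and the inertial mining of Mueller-Frank, Pan and Tamuz [13], which is an exact equilibrium when every miner holds less than half of the power. The loss of security proved here is therefore a cost of the proportional splitting rule, and other proof-of-work designs can avoid it.

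## References

1. L. Aumayr, Z. Avarikioti, D. Karakostas, K. Kreder, S. Shastry. Optimal reward allocation via proportional splitting. AFT 2026. arXiv:2503.10185.
2. I. Eyal, E. G. Sirer. Majority is not enough: Bitcoin mining is vulnerable. *Communications of the ACM* 61(7), 2018.
3. R. Pass, E. Shi. FruitChains: A fair blockchain. PODC 2017.
4. R. Zhang, B. Preneel. Lay down the common metrics: Evaluating proof-of-work consensus protocols' security. IEEE S&P 2019.
5. M. Rosenfeld. Analysis of Bitcoin pooled mining reward systems. arXiv:1112.4980, 2011.
6. M. Doger, S. Ulukus. Power adjusting games under block-dependent pool payout schemes. arXiv:2610.40558, 2026.
7. O. Schrijvers, J. Bonneau, D. Boneh, T. Roughgarden. Incentive compatibility of Bitcoin mining pool reward functions. FC 2016.
8. S. D. Lerner. Uncle mining, an Ethereum consensus protocol flaw. Bitslog, 2016.
9. L. Friedman. Game-theory models in the allocation of advertising expenditures. *Operations Research* 6(5), 1958.
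10. J. Garay, A. Kiayias, N. Leonardos. The Bitcoin backbone protocol: Analysis and applications. EUROCRYPT 2015.
11. I. Abraham, D. Dolev, I. Eyal, J. Y. Halpern. Colordag: An incentive-compatible blockchain. arXiv:2308.11379, 2023.
12. R. Bar-Zur, A. Tamar, I. Eyal. MAD-DAG: Protecting blockchain consensus from MEV. arXiv:2511.21552, 2025.
13. M. Mueller-Frank, M. Pan, O. Tamuz. Decentralized equilibrium for Bitcoin mining. arXiv:2604.06092, 2026.
14. S. Nakamoto. Bitcoin: A peer-to-peer electronic cash system. 2008.
15. M. Carlsten, H. Kalodner, S. M. Weinberg, A. Narayanan. On the instability of Bitcoin without the block reward. CCS 2016.
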